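# On the number of linear systems per outer iteration of a multiplier method for degenerate nonlinear optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould and Toint proved that their multiplier algorithms ultimately take one inner iteration per outer iteration at a nondegenerate solution. For an augmented Lagrangian method with a working-set inner iteration, we show that one linear system per outer iteration ultimately suffices without strict complementarity and without a constraint qualification. The solution may also lie on a manifold of solutions that share their multipliers and active constraints.

We assume a strong second-order condition across this manifold, suitably coupled tolerances and an eventually constant penalty parameter. The last assumption is shown to hold when the iterates converge, the multiplier estimates are bounded and the second-order condition holds at their limit points. For nonconvex problems we also damp the multiplier update slightly and require the penalty parameter to be small enough. An example shows that the result can fail without damping.

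**Keywords:** Nonlinear optimization, augmented Lagrangian, degeneracy, inner iterations, complexity.

## 1 Introduction

Our subject is the problem

$$\underset{x\in\Re^n}{\text{minimize}}\quad f(x) \tag{1.1}$$

subject to

$$c_i(x)=0,\quad i\in\mathcal E,\qquad c_i(x)\ge 0,\quad i\in\mathcal I, \tag{1.2}$$

where $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$. Any simple bounds are counted among the inequalities. Throughout, we suppose that

**AS1.** $f$ and the $c_i$ have locally Lipschitz continuous second derivatives.

A multiplier method solves a sequence of subproblems to increasing accuracy, so its cost depends on the work spent on each of them. Conn *et al.* (1992a, 1992b) showed that this work eventually falls to one inner iteration, both for an augmented Lagrangian method and for the Lagrangian barrier method of Conn *et al.* (1997). Their analysis requires independent active constraint gradients, strict complementarity and an isolated solution. They thought it unlikely that their conditions could be much weakened, although their software often behaved in the same way when the conditions failed.

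We show that all three requirements can be removed together, for a suitably organized method of multipliers. Our main result, Theorem 4.4, states that every sufficiently late outer iteration costs one linear system and one evaluation of the problem functions and their derivatives. It requires

- a strong second-order condition across a manifold of solutions with common multipliers and active constraints (AS2);
- an eventually constant penalty parameter, for which Theorem 4.2 gives sufficient conditions;
- a coupling between the tolerances of the kind used by Conn *et al.* (1992b); and
- a curvature condition (AS3), which is automatic for convex problems and otherwise holds if the multiplier update is damped and the penalty parameter is small enough.

We use the quadratic augmented Lagrangian rather than the Lagrangian barrier function, and a working-set inner iteration rather than a trust region. Section 5 gives reasons for these choices.

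The main difficulty is the loss of strict complementarity. Each subproblem then has its own active set, which may contain any subset of the weakly active constraints. A Newton step based on the wrong subset can leave a residual comparable to the current error, and this may be exponentially larger than the inner tolerance. It is therefore not enough to know which constraints are active at the solution. Near the solution the multiplier iteration is a perturbed piecewise linear recurrence, and piecewise linear systems can change piece infinitely often (see Shen *et al.*, 2010, for continuous time, and section 5 below). We exploit the symmetry of our recurrence to show that its working set stops changing.

The outer iteration on degenerate problems is well understood (see Fernández and Solodov, 2012, and Rockafellar, 2023), but these analyses do not count inner iterations. Li *et al.* (2018) prove superlinear convergence of a semismooth Newton method within each of their subproblems. Laude (2026) bounds the number of Newton steps per subproblem for convex problems with self-concordant structure. Finite identification of the active face classically assumes strict complementarity (Burke and Moré, 1988), and identification in its absence is studied by Facchinei *et al.* (1998) and Díaz *et al.* (2026). Wright (2005) obtains rapid local convergence on degenerate problems by switching to an equality constrained problem once the active constraints have been estimated. Newton-type methods at non-isolated unconstrained minimizers are analyzed by Li *et al.* (2004) and Rebjock and Boumal (2023). We know of no published result showing that the subproblems of a multiplier method for (1.1)–(1.2) are eventually solved by one linear system when strict complementarity fails.

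Section 2 fixes notation and section 3 states the algorithm. The analysis is in section 4, and section 5 contains examples.

## 2 Notation

Let $g(x)$ be the gradient of $f$ and $A(x)$ the Jacobian of $c$. The Lagrangian is $\ell(x,\lambda)=f(x)-\lambda^Tc(x)$. Its gradient and Hessian with respect to $x$ are $g_\ell(x,\lambda)$ and $H_\ell(x,\lambda)$. All norms are Euclidean. An index set used as a subscript selects components of a vector or rows of a matrix, and $K^+$ is the pseudo-inverse of $K$.

Let $\Pi$ be the projection onto $\{\lambda\mid\lambda_{\mathcal I}\ge0\}$. For a penalty parameter $\mu>0$, the first-order multiplier estimate and the augmented Lagrangian (Rockafellar, 1974) are

$$\bar\lambda(x,\lambda,\mu)=\Pi\big(\lambda-c(x)/\mu\big),\qquad \Phi(x,\lambda,\mu)=f(x)+\tfrac12\mu\big(\|\bar\lambda\|^2-\|\lambda\|^2\big). \tag{2.1}$$

Thus $\nabla_x\Phi=g_\ell(x,\bar\lambda)$. We abbreviate $\bar\lambda(x^{(k)},\lambda^{(k)},\mu^{(k)})$ to $\bar\lambda^{(k)}$.

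A pair $(y,\sigma)$ of $m$-vectors is *complementary* if $\sigma_{\mathcal E}=0$, $\sigma_{\mathcal I}\ge0$, $y_{\mathcal I}\ge0$ and $y^T\sigma=0$. Any two complementary pairs satisfy

$$(y-y')^T(\sigma-\sigma')\le0. \tag{2.2}$$

It follows from (2.1) that

$$\big(\bar\lambda,\;c(x)+\mu(\bar\lambda-\lambda)\big)\quad\text{is complementary.} \tag{2.3}$$

We call $(x^*,\lambda^*)$ a *Kuhn-Tucker pair* if $g_\ell(x^*,\lambda^*)=0$ and $(\lambda^*,c(x^*))$ is complementary. The multipliers that form such a pair with $x^*$ make up a polyhedron $Y$, which may be unbounded. We define

$$\mathcal S^*=\mathcal E\cup\{i\in\mathcal I\mid\lambda_i^*>0\},\qquad \mathcal D^*=\{i\in\mathcal I\mid c_i(x^*)=\lambda^*_i=0\},\qquad \mathcal A^*=\mathcal S^*\cup\mathcal D^*, \tag{2.4}$$

the sets of *strongly active*, *weakly active* and *active* constraints. Strict complementarity would require $\mathcal D^*=\emptyset$. Finally, we write $A^*=A(x^*)$ and $H^*=H_\ell(x^*,\lambda^*)$.

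## 3 Statement of the algorithm

The outer iteration controls its tolerances and penalty parameter in the manner of Conn *et al.* (1991). We omit the final stopping test because our interest is asymptotic.

**Algorithm 3.1 [Outer iteration]**

**Step 0 : [Initialization]** Choose $\theta_0\in\{0,1\}$ and positive constants $\tau<1$, $\mu^{(0)}<1$, $\alpha_\omega$, $\beta_\omega$, $\alpha_\eta$, $\beta_\eta$ and $\beta_\theta$ with

$$\alpha_\eta<\min(1,\alpha_\omega),\qquad \beta_\eta<\min(\beta_\theta,\beta_\omega),\qquad\beta_\theta<1. \tag{3.1}$$

Choose $x^{(-1)}$ and $\lambda^{(0)}$. Set $y^{(-1)}=\lambda^{(0)}$, $\omega^{(0)}=(\mu^{(0)})^{\alpha_\omega}$, $\eta^{(0)}=(\mu^{(0)})^{\alpha_\eta}$ and $k=0$.

**Step 1 : [Inner iteration]** Use Algorithm 3.2 to find $x^{(k)}$ and $y^{(k)}$ with

$$\|\nabla_x\Phi(x^{(k)},\lambda^{(k)},\mu^{(k)})\|\le\omega^{(k)}\quad\text{and}\quad\|y^{(k)}-\bar\lambda^{(k)}\|\le\omega^{(k)}. \tag{3.2}$$

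**Step 2 : [Test for progress]** Go to Step 3 if

$$\mu^{(k)}\|y^{(k)}-\lambda^{(k)}\|\le\eta^{(k)}, \tag{3.3}$$

and to Step 4 otherwise.

**Step 3 : [Update the multipliers]** With $\theta^{(k)}=\theta_0(\mu^{(k)})^{\beta_\theta}$, set

$$\begin{aligned}\lambda^{(k+1)}&=\theta^{(k)}\lambda^{(k)}+(1-\theta^{(k)})y^{(k)}, &\mu^{(k+1)}&=\mu^{(k)},\\ \omega^{(k+1)}&=\omega^{(k)}(\mu^{(k)})^{\beta_\omega}, &\eta^{(k+1)}&=\eta^{(k)}(\mu^{(k)})^{\beta_\eta}.\end{aligned} \tag{3.4}$$

Replace $k$ by $k+1$ and return to Step 1.

**Step 4 : [Reduce the penalty parameter]** Set $\lambda^{(k+1)}=\lambda^{(k)}$, $\mu^{(k+1)}=\tau\mu^{(k)}$, $\omega^{(k+1)}=(\mu^{(k+1)})^{\alpha_\omega}$ and $\eta^{(k+1)}=(\mu^{(k+1)})^{\alpha_\eta}$. Replace $k$ by $k+1$ and return to Step 1.

**End of Algorithm 3.1**

When $\theta_0=0$, (3.4) is the classical update, up to an error of at most $\omega^{(k)}$. When $\theta_0=1$, the multiplier step is shortened by a fraction that vanishes with $\mu$. Rockafellar (2023) also uses a shortened step for nonconvex problems.

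The inner iteration works with piecewise quadratic models of $\Phi$. Fix $\xi\in(0,1)$. At iteration $k$, let $g$, $c$ and $A$ be evaluated at $x^{(k-1)}$, write $\mu=\mu^{(k)}$, and put

$$\delta^{(k)}=(\eta^{(k)})^\xi,\qquad B=H_\ell(x^{(k-1)},\lambda^{(k)})+\mu\delta^{(k)}I,\qquad z(p)=\lambda^{(k)}-(c+Ap)/\mu. \tag{3.5}$$

We classify the constraints by means of the sets

$$\begin{aligned}\mathcal S&=\mathcal E\cup\{i\in\mathcal I\mid\lambda_i^{(k)}>\delta^{(k)}\},\\ \mathcal D&=\{i\in\mathcal I\setminus\mathcal S\mid c_i\le\delta^{(k)}\},\\ \mathcal W=\mathcal W^{(k)}&=\{i\in\mathcal D\mid y_i^{(k-1)}>0\},\end{aligned} \tag{3.6}$$

and call $\mathcal V=\mathcal S\cup\mathcal W$ the *working set*. For $\mathcal J\subseteq\mathcal D$, define

$$y_i^{\mathcal J}(p)=\begin{cases}z_i(p)&\text{if }i\in\mathcal S,\\ \max(z_i(p),0)&\text{if }i\in\mathcal J,\\ 0&\text{otherwise,}\end{cases}\qquad m^{\mathcal J}(p)=g^Tp+\tfrac12p^TBp+\tfrac12\mu\|y^{\mathcal J}(p)\|^2. \tag{3.7}$$

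Then

$$\nabla m^{\mathcal J}(p)=g_\ell\big(x^{(k-1)},y^{\mathcal J}(p)\big)+Bp. \tag{3.8}$$

Moreover, $m^{\mathcal J}(p)-\frac12p^TK^{(k)}p$ is convex, where $K^{(k)}=B+A_{\mathcal S}^TA_{\mathcal S}/\mu$.

**Algorithm 3.2 [Inner iteration]**

**Step 1 : [Newton step on the working set]** Solve

$$\big(B+A_{\mathcal V}^TA_{\mathcal V}/\mu\big)p=-g+A_{\mathcal V}^Tz(0)_{\mathcal V}, \tag{3.9}$$

going to Step 5 if the matrix is singular. If $z(p)_{\mathcal W}\ge0$ and

$$z_i(p)\le\omega^{(k)}/(k+1)\quad\text{for all }i\in\mathcal D\setminus\mathcal W, \tag{3.10}$$

set $\mathcal J=\mathcal W$ and go to Step 4.

**Step 2 : [Allow constraints to leave]** If $K^{(k)}$ is not positive definite, go to Step 5. Otherwise let $p$ minimize $m^{\mathcal W}$. If (3.10) holds, set $\mathcal J=\mathcal W$ and go to Step 4.

**Step 3 : [Allow constraints to enter]** Let $p$ minimize $m^{\mathcal D}$ and set $\mathcal J=\mathcal D$.

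**Step 4 : [Test the new point]** If $x^{(k)}=x^{(k-1)}+p$ and $y^{(k)}=y^{\mathcal J}(p)$ satisfy (3.2), accept them and stop.

**Step 5 : [Safeguard]** Apply any unconstrained minimization method to $\Phi$ until the first inequality in (3.2) holds, and set $y^{(k)}=\bar\lambda^{(k)}$.

**End of Algorithm 3.2**

We consider only runs in which Step 5 terminates whenever it is called. Steps 2 and 3 amount to convex quadratic programs and may need many linear systems. We say that an outer iteration is *simple* if Algorithm 3.2 passes from Step 1 directly to Step 4 and stops there.

The components of Algorithm 3.2 are familiar. The thresholds in (3.6) follow Facchinei *et al.* (1998), and the vanishing regularization in (3.5) is of the kind used by Li *et al.* (2004). Keeping the multipliers nonnegative while admitting violated constraints is the principle of dual active-set methods (Goldfarb and Idnani, 1983). The tolerance in (3.10) is an anti-zigzagging device in the tradition of Zoutendijk (1960).

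## 4 Convergence analysis

Our regularity assumption concerns a Kuhn-Tucker pair $(x^*,\lambda^*)$.

**AS2.** There is a $C^1$ submanifold $X$ of $\Re^n$ containing $x^*$, with tangent space $T$ at $x^*$, such that

(a) every point of $X$ is a Kuhn-Tucker point with active set $\mathcal A^*$ and multiplier set $Y$; and

(b) $d^TH^*d>0$ whenever $A^*_{\mathcal S^*}d=0$ and $d\notin T$.

We allow $X=\{x^*\}$. In that case (a) is trivial and AS2 is just the strong second-order sufficient condition. Part (a) also holds when $f$ and each $c_i$ are invariant under a compact group of linear maps and $X$ is the orbit of $x^*$. Nothing is assumed about the rank of $A^*$ or the size of $\mathcal D^*$.

Let $T(\bar x)$ be the tangent space at $\bar x\in X$. Differentiating the identities $g_\ell(\bar x,\lambda^*)=0$ and $c_{\mathcal A^*}(\bar x)=0$ along $X$ gives

$$H_\ell(\bar x,\lambda^*)d=0\quad\text{and}\quad A(\bar x)_{\mathcal A^*}d=0\quad\text{for all }d\in T(\bar x). \tag{4.1}$$

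A quadratic form that is positive definite on the null space of a matrix $N$ becomes positive definite when a large multiple of $N^TN$ is added. Applying this fact on $T^\perp$ and using (4.1), we obtain $\kappa_0,\kappa_1>0$ such that

$$d^TH^*d+\kappa_0\|A^*_{\mathcal S^*}d\|^2\ge\kappa_1\operatorname{dist}(d,T)^2\quad\text{for all }d. \tag{4.2}$$

We begin with an error bound. For $X=\{x^*\}$ it is essentially that of Hager and Gowda (1999).

**Lemma 4.1** *Suppose that AS1 and AS2 hold. There are a neighbourhood of $(x^*,\lambda^*)$ and a constant $\kappa$ such that*

$$\operatorname{dist}(x,X)+\operatorname{dist}(y,Y)\le\kappa\big(\|g_\ell(x,y)\|+\|c(x)-\sigma\|\big) \tag{4.3}$$

*whenever $(x,y)$ lies in this neighbourhood and $(y,\sigma)$ is complementary.*

**Proof.** Write $\epsilon$ for the sum in parentheses. If the lemma were false, there would be a sequence with $(x,y)\to(x^*,\lambda^*)$ and $\epsilon\to0$ along which the left side of (4.3) is not $O(\epsilon)$. Consider any sequence with these two limits.

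Let $\bar x$ and $\bar y$ be nearest points to $x$ and $y$ in $X$ and $Y$, and let $d=x-\bar x$. Since $d\perp T(\bar x)$ and $\bar x\to x^*$, we have $\operatorname{dist}(d,T)=(1+o(1))\|d\|$. Complementarity eventually forces $y_i=0$ for $i\notin\mathcal A^*$, and $\sigma_{\mathcal S^*}=0$. The latter gives

$$\|A^*_{\mathcal S^*}d\|\le\epsilon+o(\|d\|). \tag{4.4}$$

The distance to a nonempty polyhedron is at most a constant times the violation of its defining relations (Hoffman, 1952). The only relation defining $Y$ that $y$ can violate is $g_\ell(x^*,y)=0$. Hence $\|y-\bar y\|=O(\|A^{*T}(y-\bar y)\|)$. As $A(\bar x)\to A^*$, the same bound holds with $A(\bar x)$ in place of $A^*$. By AS2(a),

$$A(\bar x)^T(y-\bar y)=-g_\ell(\bar x,y), \tag{4.5}$$

and therefore

$$\|y-\bar y\|=O(\epsilon+\|d\|). \tag{4.6}$$

We now use (4.5), and then apply (2.2) to the pairs $(y,\sigma)$ and $(\bar y,c(\bar x))$. This gives

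$$\begin{aligned}d^TH^*d&=d^T\big(g_\ell(x,y)-g_\ell(\bar x,y)\big)+o(\|d\|^2)\\&=d^Tg_\ell(x,y)+(y-\bar y)^T\big(c(x)-c(\bar x)\big)+o(\|d\|^2)\\&\le\epsilon\|d\|+\epsilon\|y-\bar y\|+o(\|d\|^2).\end{aligned}$$

Together with (4.2), (4.4) and (4.6), this yields $\|d\|^2=O(\epsilon\|d\|+\epsilon^2)$. Thus $\|d\|=O(\epsilon)$, and (4.6) completes the proof. ■

Next we show that degeneracy does not drive the penalty parameter to zero. Related results are given by Conn *et al.* (1991) and Fernández and Solodov (2012).

**Theorem 4.2** *Suppose that AS1 holds, that $x^{(k)}\to x^*$ and that $\{y^{(k)}\}$ is bounded. Suppose also that, for each limit point $\lambda^*$ of $\{y^{(k)}\}$, $(x^*,\lambda^*)$ is a Kuhn-Tucker pair satisfying AS2. Then $\mu^{(k)}$ is constant for all sufficiently large $k$.*

**Proof.** Suppose instead that $\mu^{(k)}\to0$. Then $\omega^{(k)}\to0$, the $\lambda^{(k)}$ are bounded, and $\{\bar\lambda^{(k)}\}$ has the same compact set of limit points as $\{y^{(k)}\}$. Finitely many of the neighbourhoods in Lemma 4.1 therefore cover all late pairs $(x^{(k)},\bar\lambda^{(k)})$.

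We drop the superscript $k$ and put $r=\|\bar\lambda-\lambda\|$ and $e=\operatorname{dist}(\lambda,Y)$. Let $\bar x$ and $\bar y$ be nearest points to $x$ and $\lambda$ in $X$ and $Y$, and let $d=x-\bar x$. By (2.3) and Lemma 4.1,

$$\|d\|+\operatorname{dist}(\bar\lambda,Y)=O(\omega+\mu r). \tag{4.7}$$

Applying (2.2) to the pair (2.3) and to $(\bar y,c(\bar x))$, and using $g_\ell(\bar x,\bar y)=0$, we find that

$$\begin{aligned}\mu(r^2-re)&\le\mu(\bar\lambda-\bar y)^T(\bar\lambda-\lambda)\le-(\bar\lambda-\bar y)^T\big(c(x)-c(\bar x)\big)\\&=d^Tg_\ell(x,\bar\lambda)+O(\|d\|^2)\le O(\omega^2+\mu^2r^2).\end{aligned}$$

For small $\mu$ this implies $r\le2e+O(\omega/\sqrt\mu)$. By (3.2) and (4.7), there is thus a constant $a$ such that, for all large $k$,

$$\mu\|y-\lambda\|\le2\mu e+a\omega\quad\text{and}\quad\operatorname{dist}(y,Y)\le a(\mu e+\omega). \tag{4.8}$$

By (3.1), we always have $\omega\le\mu^{\alpha_\omega-\alpha_\eta}\eta$. Immediately after a sufficiently late reduction of $\mu$ we also have

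$$\mu e\le\tfrac14\eta, \tag{4.9}$$

because $e$ is bounded and $\alpha_\eta<1$. When $\mu$ is small, (4.8) and (4.9) imply (3.3), so that Step 3 is executed. The convexity of $Y$ then gives

$$\mu\operatorname{dist}(\lambda^{(k+1)},Y)\le(\theta+a\mu)\mu e+a\mu\omega\le\tfrac14(\theta+5a\mu)\eta\le\tfrac14\mu^{\beta_\eta}\eta.$$

The last inequality holds for small $\mu$ because $\beta_\eta<\beta_\theta<1$. Hence (4.9) holds at the next iteration. By induction, $\mu$ is never reduced again, which is a contradiction. ■

The boundedness of $\{y^{(k)}\}$ follows from $x^{(k)}\to x^*$ if $x^*$ is feasible and satisfies the Mangasarian-Fromovitz condition, although we do not require this. Indeed, the $\omega^{(k)}$ are summable and, for inactive $i$, eventually $y_i^{(k)}\le\max(\lambda_i^{(k)},0)+\omega^{(k)}$. The inactive components are therefore bounded, and the usual normalization argument bounds the others.

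From now on we suppose that $\mu^{(k)}=\mu$ and $\theta^{(k)}=\theta$ for all large $k$, and we put $q=\mu^{\beta_\eta}$. Then $\eta^{(k)}$, $\delta^{(k)}$ and $\omega^{(k)}$ are eventually constant multiples of $q^k$, $q^{\xi k}$ and $\mu^{k\beta_\omega}$. By (3.2)–(3.4), there is a vector $\lambda^*$ such that

$$\lambda^{(k)},\ y^{(k)},\ \bar\lambda^{(k)}=\lambda^*+O(q^k). \tag{4.10}$$

By (2.3) and (3.2), $\lambda^*$ forms a Kuhn-Tucker pair with any limit point $x^*$ of $\{x^{(k)}\}$. We need one more assumption.

**AS3.** The matrix $H^*+(\theta/\mu)A^{*T}_{\mathcal S^*}A^*_{\mathcal S^*}$ is positive semidefinite.

For a convex problem, AS3 holds for every $\mu$, with or without damping. For a general problem satisfying AS2, (4.2) shows that it holds if $\theta_0=1$ and $\mu^{\beta_\theta-1}\ge\kappa_0$. It takes the place of assumption AS9 of Conn *et al.* (1992b).

The next lemma is the core of the analysis. In its application, $u$ is the error in the multipliers, while $v$ and $s$ are the model multipliers and slacks of the weakly active constraints. The quantities $\hat v$ and $\hat s$ are their values when no constraint may enter the working set. The proof combines the monotonicity behind generalized power methods (see Journée *et al.*, 2010), a gradient inequality of Łojasiewicz type, and the finiteness of the spectrum of a complementarity eigenvalue problem (Seeger, 1999). We derive each of these in the form needed.

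**Lemma 4.3** *Let $M$ be symmetric positive semidefinite, let $C$ be symmetric positive definite, let $R$ be a matrix of compatible size and let $0<\rho<1$. Suppose that five bounded sequences satisfy*

$$\begin{aligned}u^{(k+1)}&=Mu^{(k)}+R^Tv^{(k)}+O(\rho^k),\\ s^{(k)}&=Cv^{(k)}-Ru^{(k)}+O(\rho^k),\\ \hat s^{(k)}&=C\hat v^{(k)}-Ru^{(k)}+O(\rho^k),\end{aligned} \tag{4.11}$$

*and that, for every $i$ and all large $k$,*

$$v_i^{(k)}s_i^{(k)}=\hat v_i^{(k)}\hat s_i^{(k)}=0,\qquad v_i^{(k-1)}\hat s_i^{(k)}\ge0,\qquad\hat v_i^{(k)}s_i^{(k)}\ge0. \tag{4.12}$$

*Then $\limsup_{k\to\infty}\|s^{(k)}-\hat s^{(k)}\|^{1/k}\le\rho$.*

**Proof.** Let $w^{(k)}=(u^{(k)},v^{(k)},s^{(k)},\hat v^{(k)},\hat s^{(k)})$, and call $t=\limsup\|w^{(k)}\|^{1/k}\le1$ the *rate* of this sequence. If $t\le\rho$, there is nothing to prove.

Suppose that $t>\rho$. We shall show that $t$ belongs to a finite set determined by $M$, $C$ and $R$. We shall also construct another sequence that satisfies the hypotheses, has the same differences $s^{(k)}-\hat s^{(k)}$ and has a strictly smaller rate. Finitely many repetitions then bring the rate down to at most $\rho$, which proves the lemma.

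*Rescaling.* Write $w_k=(u_k,v_k,s_k,\hat v_k,\hat s_k)=t^{-k}w^{(k)}$ and $\gamma=\rho/t<1$. The relations (4.12) are unaffected by this scaling. The last two equations of (4.11) hold with errors $O(\gamma^k)$, and the first becomes

$$(M-tI)u_k+R^Tv_k=t(u_{k+1}-u_k)+O(\gamma^k). \tag{4.13}$$

Define

$$V(u,v)=\tfrac12u^T(M-tI)u+v^TRu-\tfrac12v^TCv,\qquad V_k=V(u_k,v_k).$$

Let $h_1=u_{k+1}-u_k$, $h_2=\hat v_{k+1}-v_k$ and $h_3=v_{k+1}-\hat v_{k+1}$, and put $\Delta_k=\|h_1\|+\|h_2\|+\|h_3\|$. Expanding the quadratic $V$ gives

$$\begin{aligned}V(u_{k+1},v_k)-V(u_k,v_k)&=\tfrac12h_1^T(M+tI)h_1+O(\gamma^k\|h_1\|),\\ V(u_{k+1},\hat v_{k+1})-V(u_{k+1},v_k)&=\tfrac12h_2^TCh_2-\hat s_{k+1}^Th_2+O(\gamma^k\|h_2\|),\\ V(u_{k+1},v_{k+1})-V(u_{k+1},\hat v_{k+1})&=\tfrac12h_3^TCh_3-s_{k+1}^Th_3+O(\gamma^k\|h_3\|).\end{aligned}$$

By (4.12), both $-\hat s_{k+1}^Th_2$ and $-s_{k+1}^Th_3$ are nonnegative. The matrices $M+tI$ and $C$ are positive definite. Adding the three identities, we obtain $a_1,a_2>0$ such that, for large $k$,

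$$V_{k+1}-V_k\ge a_1\Delta_k^2-a_2\gamma^{2k}. \tag{4.14}$$

*A gradient inequality.* For an index set $\mathcal F$, let

$$Q_{\mathcal F}=\begin{pmatrix}M-tI&R_{\mathcal F}^T\\R_{\mathcal F}&-C_{\mathcal F\mathcal F}\end{pmatrix}.$$

Take $\mathcal F$ to be the support of $v_k$, and let $\zeta=(u_k,(v_k)_{\mathcal F})$. Since $s_k$ vanishes on $\mathcal F$, (4.11) and (4.13) give $Q_{\mathcal F}\zeta=(th_1,0)+O(\gamma^k)$. Also,

$$V_k=\tfrac12\zeta^TQ_{\mathcal F}\zeta=\tfrac12(Q_{\mathcal F}\zeta)^TQ_{\mathcal F}^+(Q_{\mathcal F}\zeta).$$

There are only finitely many sets $\mathcal F$, so $|V_k|=O(\Delta_k^2+\gamma^{2k})$. By (4.14), there are therefore $a_3\in(0,1)$ and $a_4>0$ such that, for large $k$,

$$V_{k+1}\ge V_k+a_3|V_k|-a_4\gamma^{2k}. \tag{4.15}$$

*Convergence of the rescaled sequence.* Inequality (4.15) implies that $V_k\le(V_{k+1}+a_4\gamma^{2k})/(1+a_3)$. Hence, for every $j$,

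$$V_k\le(1+a_3)^{-j}V_{k+j}+(a_4/a_3)\gamma^{2k}.$$

The definition of $t$ gives $\limsup|V_k|^{1/k}\le1$. Letting $j\to\infty$, we obtain $V_k\le(a_4/a_3)\gamma^{2k}$.

Inequality (4.15) also implies that $-V_{k+1}\le(1-a_3)(-V_k)+a_4\gamma^{2k}$. Thus $-V_k$ is likewise bounded above by a geometrically decreasing sequence. It follows that $V_k\to0$ R-linearly, and by (4.14) so does $\Delta_k$.

Consequently $w_k$ converges R-linearly to a limit of the form

$$w_\infty=(u_\infty,v_\infty,s_\infty,v_\infty,s_\infty),$$

where

$$Mu_\infty+R^Tv_\infty=tu_\infty,\qquad s_\infty=Cv_\infty-Ru_\infty,\qquad(v_\infty)_i(s_\infty)_i=0\ \text{ for all }i. \tag{4.16}$$

This limit is nonzero, for otherwise the rate of $w^{(k)}$ would be less than $t$.

Now let $\mathcal F$ be the support of $v_\infty$. Then (4.16) gives $(v_\infty)_{\mathcal F}=C_{\mathcal F\mathcal F}^{-1}R_{\mathcal F}u_\infty$. Hence $u_\infty\ne0$, and $t$ is an eigenvalue of one of the finitely many matrices $M+R_{\mathcal F}^TC_{\mathcal F\mathcal F}^{-1}R_{\mathcal F}$.

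*Removal of the leading term.* The sequence $w^{(k)}-t^kw_\infty$ has a rate less than $t$ and the same differences $s^{(k)}-\hat s^{(k)}$. By (4.16), it satisfies (4.11). To verify (4.12), fix $i$ and let $k$ be large.

- If $(v_\infty)_i\ne0$, then $v_i^{(k)}$ and $\hat v_i^{(k)}$ are nonzero. Hence $s_i^{(k)}=\hat s_i^{(k)}=(s_\infty)_i=0$, and all the products in (4.12) vanish for the new sequence.
- If $(s_\infty)_i\ne0$, then similarly $v_i^{(k)}=\hat v_i^{(k)}=(v_\infty)_i=0$, and the products again vanish.
- Otherwise the subtraction changes none of the quantities in (4.12).

The new sequence therefore satisfies all the hypotheses, as required. ■

We can now count the linear systems. The argument will establish, in turn, that for large $k$

(i) near $x^*$, the models are strictly convex and their minimizers are $O(q^k)$;

(ii) the resulting point is accepted, and the iterates converge to $x^*$;

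(iii) the multipliers obey a recurrence of the form (4.11)–(4.12);

(iv) no constraint enters the working set; and

(v) no constraint leaves it.

**Theorem 4.4** *Suppose that AS1 holds, that $\mu^{(k)}$ is eventually constant, and that*

$$\beta_\omega<(1+\xi)\beta_\eta. \tag{4.17}$$

*Let $\lambda^*$ be the limit in (4.10), and suppose that $\{x^{(k)}\}$ has a limit point $x^*$ such that AS2 and AS3 hold at $(x^*,\lambda^*)$. Then $x^{(k)}=x^*+O(q^k)$. Moreover, for all sufficiently large $k$, the working set is constant and iteration $k$ is simple. In particular, the inner test (3.2) is met after solving the single linear system (3.9).*

**Proof.** Put $\rho=q^{1+\xi}$. By (4.17),

$$q^2<\rho<\mu^{\beta_\omega}. \tag{4.18}$$

The constants implied by $O(\cdot)$ below do not depend on $k$.

For $\bar x\in X$, let

$$K(\bar x)=H_\ell(\bar x,\lambda^*)+A(\bar x)_{\mathcal S^*}^TA(\bar x)_{\mathcal S^*}/\mu,\qquad K=K(x^*).$$

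Assumption AS3 gives

$$d^TKd\ge\frac{1-\theta}{\mu}\|A^*_{\mathcal S^*}d\|^2\quad\text{for all }d. \tag{4.19}$$

Since $\theta<1$, AS2(b) and (4.1) show that $K$ is positive semidefinite with null space $T$. By (4.1), $K(\bar x)$ annihilates $T(\bar x)$, which has the same dimension as $T$. By continuity, for $\bar x$ near $x^*$ the remaining eigenvalues of $K(\bar x)$ are at least some fixed $\pi>0$.

**(i) The models.** Let $U$ be a small ball about $x^*$. Suppose that $k$ is large and that $x\equiv x^{(k-1)}\in U$. By Lemma 4.1, (2.3) and (4.10), a nearest point $\bar x\in X$ satisfies $x-\bar x=O(q^k)$.

Hence $c_i(x)=O(q^k)$ for $i\in\mathcal A^*$, while the other constraints are positive and bounded away from zero. Since $\delta^{(k)}\to0$ and $q^k=o(\delta^{(k)})$, (3.6) and (4.10) give $\mathcal S=\mathcal S^*$ and $\mathcal D=\mathcal D^*$. We now omit the stars on these sets and write $\mathcal A=\mathcal A^*$.

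Let $P$ be the orthogonal projector onto $T(\bar x)$. We have $K^{(k)}=K(\bar x)+\mu\delta^{(k)}I+O(q^k)$. Thus $K^{(k)}$ is positive definite and

$$p^TK^{(k)}p\ge\pi\|(I-P)p\|^2\quad\text{for all }p. \tag{4.20}$$

So the matrix in (3.9) is nonsingular, and each $m^{\mathcal J}$ has a unique minimizer. If the solution of (3.9) has $z(p)_{\mathcal W}\ge0$, then (3.8) shows that it minimizes $m^{\mathcal W}$. Algorithm 3.2 therefore always reaches Step 4 with the minimizer of $m^{\mathcal J}$.

Let $p$ minimize $m^{\mathcal J}$ for any $\mathcal J\subseteq\mathcal D$, and put $y=y^{\mathcal J}(p)$. The vector $y-\lambda^*$ vanishes outside $\mathcal A$ and is $O(q^k+\|p\|)$. Similarly $y^{\mathcal J}(0)=\lambda^*+O(q^k)$, so that $\nabla m^{\mathcal J}(0)=O(q^k)$. The convexity noted after (3.8), together with (4.20), yields

$$\pi\|(I-P)p\|^2\le p^TK^{(k)}p\le-p^T\nabla m^{\mathcal J}(0)=O(q^k\|p\|). \tag{4.21}$$

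To bound $Pp$, we write the equation $\nabla m^{\mathcal J}(p)=0$ as

$$\mu\delta^{(k)}p=-g_\ell(x,\lambda^*)+A(x)^T(y-\lambda^*)-H_\ell(x,\lambda^{(k)})p. \tag{4.22}$$

By AS1 and (4.1),

$$Pg_\ell(x,\lambda^*)=O(q^{2k}),\qquad PA(x)_{\mathcal A}^T=O(q^k),\qquad PH_\ell(x,\lambda^{(k)})=O(q^k).$$

Multiplying (4.22) by $P$ and using $q^k=o(\delta^{(k)})$ gives $\|Pp\|=o(q^k+\|p\|)$. With (4.21), this proves that

$$p=O(q^k)\quad\text{and}\quad y=\lambda^*+O(q^k). \tag{4.23}$$

**(ii) Acceptance and convergence.** Taylor expansion, (3.8) and (4.23) give

$$\begin{aligned}g_\ell(x+p,y)&=-\mu\delta^{(k)}p+O(q^{2k})=O(\rho^k),\\ \lambda^{(k)}-c(x+p)/\mu&=z(p)+O(q^{2k}).\end{aligned} \tag{4.24}$$

These estimates hold for every $\mathcal J\subseteq\mathcal D$.

Now take the set $\mathcal J$ chosen by Algorithm 3.2. We have $z_i(p)>0$ for $i\in\mathcal S\cap\mathcal I$ and $z_i(p)<0$ for $i\notin\mathcal A$. Thus $\Pi(z(p))$ and $y$ can differ only on $\mathcal D\setminus\mathcal J$. There, by (3.10), each component differs by at most $\omega^{(k)}/(k+1)$. It follows from (4.18) and (4.24) that

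$$\bar\lambda(x+p,\lambda^{(k)},\mu)-y=o(\omega^{(k)})\quad\text{and}\quad\nabla_x\Phi(x+p,\lambda^{(k)},\mu)=o(\omega^{(k)}).$$

Hence Step 4 accepts the new point.

We have shown that $x^{(k)}-x^{(k-1)}=O(q^k)$ whenever $k$ is large and $x^{(k-1)}\in U$. There are arbitrarily late iterates arbitrarily close to $x^*$, and $\sum q^k$ converges. The iterates therefore eventually remain in $U$, and $x^{(k)}=x^*+O(q^k)$. Everything above now holds for all large $k$.

**(iii) The recurrence for the multipliers.** Define

$$u^{(k)}=(\lambda^{(k)}-\lambda^*)_{\mathcal A}\quad\text{and}\quad G=A^*_{\mathcal A}K^+A^{*T}_{\mathcal A}/\mu.$$

Again let $p$ minimize some $m^{\mathcal J}$, let $y=y^{\mathcal J}(p)$, and put $d=x^{(k-1)}+p-x^*=O(q^k)$. Expanding (4.24) about $(x^*,\lambda^*)$ gives

$$H^*d=A^{*T}_{\mathcal A}(y-\lambda^*)_{\mathcal A}+O(\rho^k),\qquad(z(p)-\lambda^*)_{\mathcal A}=u^{(k)}-A^*_{\mathcal A}d/\mu+O(\rho^k).$$

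Since $y_{\mathcal S}=z(p)_{\mathcal S}$ and $\lambda^*_{\mathcal D}=0$, these equations imply

$$Kd=A^{*T}_{\mathcal S}u^{(k)}_{\mathcal S}+A^{*T}_{\mathcal D}y_{\mathcal D}+O(\rho^k).$$

By (4.1), $A^*_{\mathcal A}$ annihilates the null space of $K$. Hence $A^*_{\mathcal A}d=A^*_{\mathcal A}K^+Kd$, and

$$\begin{aligned}(y-\lambda^*)_{\mathcal S}&=u^{(k)}_{\mathcal S}-G_{\mathcal S\mathcal S}u^{(k)}_{\mathcal S}-G_{\mathcal S\mathcal D}y_{\mathcal D}+O(\rho^k),\\ z(p)_{\mathcal D}&=u^{(k)}_{\mathcal D}-G_{\mathcal D\mathcal S}u^{(k)}_{\mathcal S}-G_{\mathcal D\mathcal D}y_{\mathcal D}+O(\rho^k).\end{aligned} \tag{4.25}$$

Ordering $\mathcal S$ before $\mathcal D$, we set

$$M=\begin{pmatrix}I-(1-\theta)G_{\mathcal S\mathcal S}&0\\0&\theta I\end{pmatrix},\qquad R=(1-\theta)\begin{pmatrix}-G_{\mathcal D\mathcal S}&I\end{pmatrix},\qquad C=(1-\theta)(I+G_{\mathcal D\mathcal D}).$$

The matrix $C$ is positive definite because $G$ is positive semidefinite. Inequality (4.19) implies that $\|A^*_{\mathcal S}(K^+)^{1/2}\|^2\le\mu/(1-\theta)$. Hence $(1-\theta)\|G_{\mathcal S\mathcal S}\|\le1$, and $M$ is positive semidefinite.

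Let $p^{(k)}$ be the accepted step and $\hat p^{(k)}$ the minimizer of $m^{\mathcal W}$ at iteration $k$. Define

$$\begin{aligned}v^{(k)}&=y^{(k)}_{\mathcal D},& s^{(k)}&=(1-\theta)\big(v^{(k)}-z(p^{(k)})_{\mathcal D}\big),\\ \hat v^{(k)}&=y^{\mathcal W}(\hat p^{(k)})_{\mathcal D},&\hat s^{(k)}&=(1-\theta)\big(\hat v^{(k)}-z(\hat p^{(k)})_{\mathcal D}\big).\end{aligned}$$

The update (3.4) and the first line of (4.25) give the first equation of (4.11). The second line of (4.25), applied to $p^{(k)}$ and to $\hat p^{(k)}$, gives the other two.

By (3.7), the vectors $v^{(k)}$ and $\hat v^{(k)}$ are nonnegative and the equalities in (4.12) hold. Both $s^{(k)}$ and $\hat s^{(k)}$ are nonnegative on $\mathcal W^{(k)}$, because the set $\mathcal J$ chosen by the algorithm contains $\mathcal W^{(k)}$. Both $v^{(k-1)}$ and $\hat v^{(k)}$ vanish outside $\mathcal W^{(k)}$. The inequalities in (4.12) follow.

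**(iv) No constraint enters the working set.** Lemma 4.3 and (4.18) show that

$$\|s^{(k)}-\hat s^{(k)}\|=o\big(\omega^{(k)}/(k+1)\big). \tag{4.26}$$

Suppose that Step 3 of Algorithm 3.2 is executed at iteration $k$. Then $\hat p^{(k)}$ violates (3.10), so that

$$\hat s_i^{(k)}<-(1-\theta)\,\omega^{(k)}/(k+1)\quad\text{for some }i\in\mathcal D\setminus\mathcal W^{(k)}.$$

But Step 3 sets $\mathcal J=\mathcal D$, which gives $s^{(k)}\ge0$. For large $k$ this contradicts (4.26). Thus, for all large $k$, $\hat p^{(k)}$ satisfies (3.10), $\mathcal J=\mathcal W^{(k)}$, and consequently $\mathcal W^{(k+1)}\subseteq\mathcal W^{(k)}$.

**(v) No constraint leaves the working set.** A decreasing sequence of finite sets is eventually constant. When $\mathcal W^{(k+1)}=\mathcal W^{(k)}$, we have $z_i(\hat p^{(k)})=y_i^{(k)}>0$ for every $i\in\mathcal W^{(k)}$. The equation $\nabla m^{\mathcal W}(\hat p^{(k)})=0$ is then precisely (3.9). Hence Step 1 computes $\hat p^{(k)}$ and both of its tests are passed. By (ii), Step 4 accepts the result, so the iteration is simple. ■

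## 5 Some examples

We first explain our choices of merit function and inner iteration. Consider minimizing $x^2$ subject to the general constraint $x\ge0$, starting from $\lambda^{(0)}>0$.

The Lagrangian barrier method uses the shift $\mu\lambda^{\alpha_\lambda}$. With fixed $\mu$ and exact minimization, its updated multiplier $\lambda^+$ satisfies

$$\lambda-\lambda^+=\frac{(\lambda^+)^2}{2\mu\lambda^{\alpha_\lambda}}.$$

If $\alpha_\lambda<1$, the multipliers decrease to zero and $\lambda^+/\lambda\to1$. The progress test of that method bounds $\mu|\lambda^+-\lambda|$ by a geometric sequence, so it must eventually fail. The penalty parameter is therefore reduced infinitely often.

For the augmented Lagrangian, exact minimization with $\theta=0$ and $\mu<\frac12$ gives $\lambda^{(k+1)}=2\mu\lambda^{(k)}/(1+2\mu)$ and $x^{(k-1)}=\frac12\lambda^{(k)}$. Near this starting point, the $k$-th subproblem has objective $x^2$ plus a constant. An ordinary Newton step thus moves to the origin, where $\nabla_x\Phi=-\lambda^{(k)}$. If $\beta_\omega\ge1$, this violates (3.2) for all large $k$. For this reason (3.9) takes its working set from the previous subproblem.

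Our next example shows that AS3 cannot be replaced by positive definiteness of $K$. Consider

$$\text{minimize}\quad-x_1^2+x_1x_2+\tfrac12x_2^2\quad\text{subject to}\quad x_1=0,\quad x_2\ge0. \tag{5.1}$$

The solution is $x^*=0$, with $\lambda^*=0$. The constraint gradients are independent, AS2 holds with $X=\{0\}$, and $K$ is positive definite for $\mu<\frac13$. Assumption AS3 holds exactly when $\theta\ge3\mu$.

**Proposition 5.1** *Apply Algorithm 3.1 to (5.1) with $\theta_0=0$, $\alpha_\omega=\beta_\omega=1$, $\alpha_\eta=0.1$, $\beta_\eta=0.9$, $\xi=\frac12$, $x^{(-1)}=0$ and $\lambda^{(0)}=(1,0)$. If $\mu=\mu^{(0)}$ is sufficiently small, the penalty parameter is never reduced and the iterates converge to $(x^*,\lambda^*)$, but no iteration is simple.*

**Proof.** Here $o(1)$ denotes a quantity that tends to zero with $\mu$, uniformly in $k$. As long as $\mu$ is not reduced, $\omega^{(k)}=\mu^{k+1}$, $\eta^{(k)}=\mu^{0.1+0.9k}$ and $\delta^{(k)}=\mu^{0.05+0.45k}$.

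We prove by induction that

$$\|x^{(k-1)}\|\le\|\lambda^{(k)}\|\le(3\mu)^k, \tag{5.2}$$

and that, for even $k$, $\lambda^{(k)}=(a,0)$ with $a\ge(2\mu)^k$. The starting values and (5.2) give $\mathcal S=\{1\}$ and $\mathcal D=\{2\}$. Each trial point $x$ and its model multipliers $y$ then satisfy

$$y=H^*x+\mu\delta^{(k)}(x-x^{(k-1)}),\qquad x_1=\mu(\lambda_1^{(k)}-y_1).$$

In addition, $x_2=\mu(\lambda_2^{(k)}-y_2)$ if the second constraint is treated as active, and $y_2=0$ if it is not.

Let $k$ be even, so that $\mathcal W=\emptyset$. Step 1 gives $x=\mu a\,((1,-1)+o(1))$ and $z_2=a(1+o(1))$, which violates (3.10). Step 2 gives the same point. Step 3 then gives

$$x^{(k)}=\mu a\,((1,0)+o(1)),\qquad y^{(k)}=\mu a\,((-2,1)+o(1)).$$

At iteration $k+1$ we have $\mathcal W=\{2\}$. Step 1 gives $z=\mu^2a\,((5,-1)+o(1))$, whose second component is negative. Step 2 then gives

$$x^{(k+1)}=\mu^2a\,((-2,2)+o(1)),\qquad y^{(k+1)}=\big((6+o(1))\mu^2a,\ 0\big),$$

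with $z_2=-\mu a(1+o(1))<0$.

It remains to check that these points are accepted and the multipliers updated. At either kind of iteration, $y^{(k)}=\bar\lambda^{(k)}$ and $\nabla_x\Phi=-\mu\delta^{(k)}p$. For small $\mu$, (5.2) therefore gives

$$\|\nabla_x\Phi\|\le2\mu\delta^{(k)}(3\mu)^k\le\omega^{(k)},\qquad\mu\|y^{(k)}-\lambda^{(k)}\|\le2\mu(3\mu)^k\le\eta^{(k)}.$$

Thus (3.2) and (3.3) hold and $\lambda^{(k+1)}=y^{(k)}$. The displayed values of $x$ and $y$ complete the induction. ■

Finally, the common multiplier set in AS2(a) reflects a limitation of the augmented Lagrangian itself. If we minimize $x_1x_2$ subject to $x_2=0$, every feasible point is a solution, with multiplier $x_1$. The rest of AS2 holds. However, $\Phi$ is an indefinite quadratic for every $\lambda$ and $\mu$, so no subproblem has a local minimizer.

## 6 Conclusions

Under AS1–AS3 and (4.17), and once the penalty parameter has settled, Algorithm 3.1 ultimately needs one linear system per multiplier update. This remains true when the constraint gradients are dependent, strict complementarity fails and the solutions form a manifold as in AS2. The working set becomes constant because every geometric component of the multiplier error that is large enough to matter leaves the model slacks the same, whether or not constraints are allowed to enter.

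The result is asymptotic, and we give no bound on the iteration at which the working set settles. We have not determined whether AS2(b) can be weakened to positivity on the critical cone, nor have we analyzed subproblems in which simple bounds are kept explicitly.
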